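# Divergence Exponents of Border Rank-$r$ Tensors with Two Tucker Ranks Equal to $r$

Claude

*Autonomous unpublished manuscript*

**Abstract**

If a tensor has border rank $r$ but larger rank, the terms of its $r$-term approximations with error $\varepsilon$ diverge. Their smallest possible size behaves like $\varepsilon^{-\kappa}$ with a rational $\kappa>0$. Hackbusch proved $\kappa=1/2$ for $r=2$. We ask which exponents follow this first value. We consider tensors of any order $d\ge3$ and any border rank $r$ for which two Tucker ranks are equal to $r$; for $r=2$ this is no restriction. In this class $\kappa\geq1/2$ holds over $\mathbb R$ and $\mathbb C$. The main result concerns the complex case: as $r$ varies, the exponents of the class are exactly $\frac12,\frac23,\frac34,\dots$ and all rational numbers $\ge1$. The tensors with $\kappa<1$ are described explicitly. In the real case with three Tucker ranks equal to $r$, the only exponent below $1$ is $1/2$. If only one Tucker rank equals $r$, arbitrarily small exponents occur.

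Mathematics Subject Classification: 14N07, 15A69

Keywords: tensor approximation, nonclosed tensor formats, minimal border rank, divergence exponent

## 1 Introduction

Let $\mathbf V=\bigotimes_{j=1}^dV_j$ with $d\ge3$, $V_j=\mathbb K^{n_j}$ and $\mathbb K\in\{\mathbb R,\mathbb C\}$ carry the Euclidean norm. The set $\mathcal R_r$ of all sums of $r$ elementary tensors is in general not closed. Following Hackbusch [7], we measure the cancellation needed to approximate $\mathbf w\in\overline{\mathcal R_r}$ by

$$\delta(\mathbf w,\varepsilon):=\inf\Big\{\Big(\sum_{i=1}^r\|\mathbf e_i\|^2\Big)^{1/2}:\ \mathbf e_i\text{ elementary},\ \Big\|\mathbf w-\sum_{i=1}^r\mathbf e_i\Big\|<\varepsilon\Big\}.\tag{1.1}$$

For a 'border tensor' $\mathbf w\in\overline{\mathcal R_r}\setminus\mathcal R_r$ this quantity diverges as $\varepsilon\to0$ (cf. De Silva–Lim [5]). It behaves like $\varepsilon^{-\kappa}$, and we call $\kappa=\kappa(\mathbf w)$ the *divergence exponent*.

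The basic examples come from curves $\gamma(s)=\bigotimes_{j=1}^dx^{(j)}(s)$ of elementary tensors. The centred difference approximates $\gamma'(0)$ by two terms of size $\varepsilon^{-1/2}$, and [7, Theorem 4.1] states that no border tensor of $\mathcal R_2$ admits a weaker divergence. Over $\mathbb C$, the values of $\gamma$ at $m$ points of a small circle approximate $\gamma^{(m-1)}(0)$ by terms of size $\varepsilon^{-(1-1/m)}$. This suggests some questions. Which property of $\mathcal R_2$ produces the value $1/2$? Is this value isolated, and if so, what are the next ones? Does a weak divergence force the tensor to consist of derivatives?

The relevant property turns out to concern the Tucker ranks $r_j(\mathbf w):=\dim U_j^{\min}(\mathbf w)$, where $U_j^{\min}(\mathbf w)\subset V_j$ are the smallest subspaces whose tensor product contains $\mathbf w$. They fix the size of the model space in [7, §3] and satisfy $r_j(\mathbf w)\le r$. We call the direction $j$ *full* if $r_j(\mathbf w)=r$, and we set

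$$\mathcal M_r:=\{\mathbf w\in\overline{\mathcal R_r}:\ r_1(\mathbf w)=r_2(\mathbf w)=r\}.\tag{1.2}$$

This class contains all concise $r\times\dots\times r$ tensors of minimal border rank. After renumbering the directions, $\mathcal M_2$ contains every border tensor of $\mathcal R_2$: with at most two full directions, such a tensor would essentially be a matrix and have rank $\le2$.

We prove that $\kappa\ge1/2$ holds for all border tensors in $\mathcal M_r$. Over $\mathbb C$, for each fixed $d\geq 3$ and with $r$ and the $n_j$ varying, their exponents form the set

$$\Sigma:=\Big\{1-\frac1m:\ m=2,3,\dots\Big\}\ \cup\ \big(\mathbb Q\cap[1,\infty)\big).\tag{1.3}$$

The discrete part of $\Sigma$ belongs exactly to sums of derivatives as above. Neither an invertible slice nor any genericity is assumed.

Apart from [7], the closest results concern special tensors. For a single complex Jordan block, the exponent $1-1/m$ is known from approximate diagonalisation (cf. Davies [4], Banks–Kulkarni–Mukherjee–Srivastava [1]). Liu [10] relates the sizes of the terms to arithmetic precision; his result for the real Jordan pencil corresponds to the exponent $(m-1)/2$. He also obtains the exponent $1/3$ for a first derivative with $d=4$ and $r=3$, a tensor outside $\mathcal M_3$. Ganesh–Koiran–Oliveira [6] give upper bounds for the order of degeneration when the normalised slices commute and one of them is nonderogatory. Our contribution is the converse direction, namely lower bounds for the whole class (1.2), the resulting classification, and the set (1.3).

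The algebraic tools are known. We use the adjoint algebra of a bilinear map (cf. Wilson [12]) and quotients of slices (cf. Strassen [11]). The three-directional analogue of this algebra, the centroid, is applied to minimal border rank by Jelisiejew–Landsberg–Pal [8]. Canino–Flavi–Jelisiejew [3] derive normal forms from its nilpotent elements, and the normal form in §4.4 is of this kind. The new step is the estimate in §4.3, which extracts such a nilpotent element from a slowly diverging approximation.

The upper bounds are given in §2, and §3 prepares the lower bounds. The main results are stated and proved in §4. In §5 we extend them to groups of directions and show that one full direction is not sufficient.

## 2 The Exponent and Jet Sums

We write $f\lesssim g$ or $f=O(g)$ if $|f|\le Cg$ for small $\varepsilon$, where $C$ may depend on $\mathbf w$. Rank, closure and $\delta$ always refer to the field $\mathbb K$.

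Let $0\ne\mathbf w\in\overline{\mathcal R_r}$. For small $\varepsilon$, the function $\delta(\mathbf w,\cdot)$ is positive, nonincreasing and semialgebraic. The germ at $0$ of a semialgebraic function is an algebraic Puiseux series (cf. [2, §3.3]). Hence

$$\delta(\mathbf w,\varepsilon)=c\,\varepsilon^{-\kappa(\mathbf w)}(1+o(1))\qquad\text{with }c>0,\quad 0\le\kappa(\mathbf w)\in\mathbb Q.\tag{2.1}$$

Since bounded terms have convergent subsequences, $\kappa(\mathbf w)=0$ is equivalent to $\mathbf w\in\mathcal R_r$. By [7, Propositions 3.4 and 3.7], a tensor in one of the Banach tensor spaces considered there has the same exponent as its image in the Euclidean model space. Our results therefore hold in those spaces as well.

The symbol $[s^k]$ denotes the coefficient of $s^k$ in a polynomial.

**Definition 2.1** *A* jet sum *is a representation*

$$\mathbf w=\sum_\alpha\,[s^{m_\alpha-1}]\bigotimes_{j=1}^dx_\alpha^{(j)}(s)\qquad\text{with}\quad m_\alpha\ge1,\quad\sum_\alpha m_\alpha=r,\tag{2.2}$$

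*where the $x_\alpha^{(j)}$ are polynomials with values in $V_j$. The* jet index *$m(\mathbf w)$ is the minimum of $\max_\alpha m_\alpha$ over all such representations. If there is none, we set $m(\mathbf w):=\infty$.*

Note that $m(\mathbf w)=1$ means $\mathbf w\in\mathcal R_r$.

**Lemma 2.2** *Let $\mathbf w\neq0$ be given by (2.2) and set $m:=\max_\alpha m_\alpha$. Then $\mathbf w\in\overline{\mathcal R_r}$ and*

$$\kappa(\mathbf w)\le1-\frac1m\quad\text{if }\mathbb K=\mathbb C,\qquad\kappa(\mathbf w)\le\frac{m-1}2\quad\text{if }\mathbb K=\mathbb R.$$

**Proof.** It suffices to approximate each summand by $m_\alpha$ terms. So let $\gamma(s)=\sum_k\gamma_ks^k$ be a polynomial with elementary values. For distinct nodes $\theta_1,\dots,\theta_m\in\mathbb K$, its divided difference is

$$\sum_{i=1}^m\frac{\gamma(t\theta_i)}{t^{m-1}\prod_{l\ne i}(\theta_i-\theta_l)}=\sum_{k\ge0}h_kt^k\gamma_{m-1+k},\qquad\text{where }\sum_{k\ge0}h_ku^k=\prod_{i=1}^m\frac1{1-\theta_iu}.$$

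The terms on the left have the size $O(t^{1-m})$. For the $m$-th roots of unity, the product equals $1/(1-u^m)$, so that $\gamma_{m-1}$ is approximated with error $O(t^m)$. For real nodes with $\sum_i\theta_i=0$, we have $h_1=0$ and the error is $O(t^2)$. Choose $t$ proportional to $\varepsilon^{1/m}$ or $\varepsilon^{1/2}$, respectively. ∎

## 3 Projections and Slices

### 3.1 Notations

Throughout §3 let $\mathbf w\in\mathcal M_r$. The orthogonal projections onto the minimal subspaces fix $\mathbf w$, preserve elementary tensors and jet sums, and do not increase norms. We may therefore assume $V_1=V_2=\mathbb K^r$ without changing $\delta(\mathbf w,\varepsilon)$ or $m(\mathbf w)$.

Set $Z:=\bigotimes_{j=3}^dV_j$. For $\psi\in Z^*$, the *slice* $\mathbf v(\psi)\in\mathbb K^{r\times r}$ of a tensor $\mathbf v$ is defined by

$$(x\otimes y\otimes z)(\psi):=\psi(z)\,xy^{\mathsf T}.$$

For $r\times r$ matrices $A$ and $B$, the tensors $A\mathbf v$ and $\mathbf vB$ have the slices $A\,\mathbf v(\psi)$ and $\mathbf v(\psi)B$. Matrices carry the spectral norm.

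Since the directions 1 and 2 are full, the maps $A\mapsto A\mathbf w$ and $B\mapsto\mathbf wB$ are injective. The *adjoint algebra* of $\mathbf w$ is

$$\mathcal E:=\{A\in\mathbb K^{r\times r}:\ A\mathbf w=\mathbf wA^\sharp\text{ for some matrix }A^\sharp\}.$$

The matrix $A^\sharp$ is unique. Because of $AB\mathbf w=A\mathbf wB^\sharp=\mathbf wA^\sharp B^\sharp$, the set $\mathcal E$ is an algebra, and $A\mapsto A^\sharp$ is an injective homomorphism with $I^\sharp=I$.

For each small $\varepsilon$ we fix an approximation

$$\mathbf v=\sum_{i=1}^rx_i\otimes y_i\otimes z_i,\qquad\|\mathbf v-\mathbf w\|<\varepsilon,\qquad\|x_i\otimes y_i\otimes z_i\|\le M:=2\delta(\mathbf w,\varepsilon),\tag{3.1}$$

with elementary $z_i\in Z$. The dependence on $\varepsilon$ is suppressed in the notation.

### 3.2 Projections

**Lemma 3.1** *For small $\varepsilon$, both $\{x_i\}$ and $\{y_i\}$ are bases of $\mathbb K^r$. Let $P_i$ be the projection onto $\mathbb Kx_i$ that annihilates $x_k$ for $k\ne i$. Let $\pi$ be a fixed linear projection of $\mathbb K^{r\times r}$ onto $\mathcal E$. Then*

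$$\|P_i\|\lesssim M,\qquad\|P_i-\pi(P_i)\|\lesssim\varepsilon M.\tag{3.2}$$

**Proof.** By injectivity there is $c>0$ with $\|A\mathbf w\|\ge2c\|A\|$ and $\|\mathbf wB\|\ge2c\|B\|$ for all $A,B$. For $\varepsilon\le c$ this gives

$$\|A\mathbf v\|\ge c\|A\|,\qquad\|\mathbf vB\|\ge c\|B\|.$$

In particular, no $A\ne0$ annihilates all $x_i$. Hence the $x_i$ form a basis, and so do the $y_i$.

Define $Q_i$ by $y_i^{\mathsf T}Q_i=y_i^{\mathsf T}$ and $y_k^{\mathsf T}Q_i=0$ for $k\neq i$. Then $P_i\mathbf v=x_i\otimes y_i\otimes z_i=\mathbf vQ_i$. This yields $\|P_i\|,\|Q_i\|\le M/c$ and

$$\|P_i\mathbf w-\mathbf wQ_i\|\le2\varepsilon M/c.$$

The seminorms $A\mapsto\min_B\|A\mathbf w-\mathbf wB\|$ and $A\mapsto\|A-\pi(A)\|$ on $\mathbb K^{r\times r}$ have the same null space $\mathcal E$. They are therefore equivalent, which proves the second inequality. ∎

### 3.3 Quotients of Slices

Suppose that a slice $\mathbf w(\varphi)$ is invertible. For small $\varepsilon$ the same holds for $\mathbf v(\varphi)=\sum_i\varphi(z_i)x_iy_i^{\mathsf T}$, so that all $\varphi(z_i)\ne0$. Set $T_{\mathbf w}(\psi):=\mathbf w(\psi)\mathbf w(\varphi)^{-1}$ and define $T_{\mathbf v}(\psi)$ in the same way. For fixed $\psi$ we obtain

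$$T_{\mathbf v}(\psi)=\sum_{i=1}^r\frac{\psi(z_i)}{\varphi(z_i)}\,P_i=T_{\mathbf w}(\psi)+O(\varepsilon).\tag{3.3}$$

We apply this to tensors $\mathbf w\in\mathcal M_r$ of the form

$$\mathbf w=\sum_\alpha\,[s^{m_\alpha-1}]\;x_\alpha(s)\otimes y_\alpha(s)\otimes z_\alpha(s),\qquad\sum_\alpha m_\alpha=r,\tag{3.4}$$

where the polynomials $z_\alpha$ have arbitrary values in $Z$.

The $r$ coefficients $x_{\alpha,k}:=[s^k]x_\alpha(s)$ with $0\le k<m_\alpha$ must span $\mathbb K^r$. Hence they form a basis, and so do the $y_{\alpha,k}$. Moreover $z_\alpha(0)\ne0$, since otherwise $x_{\alpha,m_\alpha-1}$ would not occur in (3.4). Let $N_\alpha$ be the shift $x_{\alpha,k}\mapsto x_{\alpha,k-1}$, with $x_{\alpha,-1}:=0$, on the span of $x_{\alpha,0},\dots,x_{\alpha,m_\alpha-1}$. The matrix

$$H:=\sum_\alpha\ \sum_{k+l=m_\alpha-1}x_{\alpha,k}\,y_{\alpha,l}^{\mathsf T}$$

is invertible. With $f_{\alpha,\psi}(s):=\psi(z_\alpha(s))$, comparison of coefficients gives $\mathbf w(\psi)=\big(\bigoplus_\alpha f_{\alpha,\psi}(N_\alpha)\big)H$. Thus $\mathbf w(\varphi)$ is invertible if and only if $\varphi(z_\alpha(0))\ne0$ for all $\alpha$. Such a functional $\varphi$ exists, and

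$$T_{\mathbf w}(\psi)=\bigoplus_\alpha f_{\alpha,\psi}(N_\alpha)\,f_{\alpha,\varphi}(N_\alpha)^{-1}.\tag{3.5}$$

**Lemma 3.2** *Let $\mathbf w\in\mathcal M_r$ be given by (3.4). Then each $z_\alpha(s)$ is congruent modulo $s^{m_\alpha}$ to a product $\bigotimes_{j=3}^dx_\alpha^{(j)}(s)$ of polynomials. Hence $\mathbf w$ is a jet sum with the same numbers $m_\alpha$.*

**Proof.** The components of an elementary tensor $z\in Z$ satisfy

$$z[\mathbf a]\,z[\mathbf b]=z[\mathbf a']\,z[\mathbf b'],\tag{3.6}$$

where the multi-indices $\mathbf a',\mathbf b'$ arise from $\mathbf a,\mathbf b$ by exchanging their entries in one direction. Let $\psi_{\mathbf a}(z):=z[\mathbf a]$. By (3.3), the matrices $T_{\mathbf v}(\psi_{\mathbf a})$ satisfy the same relations, and so do their limits $T_{\mathbf w}(\psi_{\mathbf a})$. The minimal polynomial of $N_\alpha$ is $s^{m_\alpha}$. Therefore (3.5) shows that $z:=z_\alpha(s)$ satisfies (3.6) in the ring $\mathbb K[s]/(s^{m_\alpha})$.

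Since $z_\alpha(0)\ne0$, some component $u:=z[\mathbf b]$ is a unit of this ring. Applying (3.6) successively in the directions $3,\dots,d$, we get

$$u^{d-2}\,z[\mathbf a]=u\prod_{j=3}^dz[b_3,\dots,b_{j-1},a_j,b_{j+1},\dots,b_d].$$

Division by $u^{d-2}$ gives the factorisation. The $\alpha$-th term in (3.4) depends only on $z_\alpha$ modulo $s^{m_\alpha}$. ∎

## 4 Tensors with Two Full Directions

### 4.1 Results

We use the convention $1/\infty=0$.

**Theorem 4.1** *Let $\mathbb K\in\{\mathbb R,\mathbb C\}$ and $\mathbf w\in\mathcal M_r$. Then*

$$\kappa(\mathbf w)\ge1-\frac1{m(\mathbf w)}.$$

*In particular, $\delta(\mathbf w,\varepsilon)=o(\varepsilon^{-1})$ implies that $\mathbf w$ is a jet sum. If $\mathbb K=\mathbb C$ and $m(\mathbf w)<\infty$, equality holds.*

Border tensors have $m(\mathbf w)\ge2$. Together with Lemma 2.2, this extends [7, Theorem 4.1] from $\mathcal M_2$ to $\mathcal M_r$ and settles the case of equality.

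**Conclusion 4.2** *Over both fields, every $\mathbf w\in\mathcal M_r\setminus\mathcal R_r$ satisfies $\kappa(\mathbf w)\ge1/2$. Equality holds if and only if $m(\mathbf w)=2$.*

**Theorem 4.3** *Let $\mathbb K=\mathbb C$ and fix $d\ge3$. The exponents of the tensors in $\mathcal M_r\setminus\mathcal R_r$, for all $r$ and all dimensions $n_j$, form exactly the set $\Sigma$ in (1.3). Each value is attained by a symmetric tensor with components in $\{0,1\}$ for which all directions are full.*

**Theorem 4.4** *Let $\mathbb K=\mathbb R$, $\mathbf w\in\mathcal M_r$ and $r_3(\mathbf w)=r$. If $\mathbf w$ has a representation (2.2) with $\max_\alpha m_\alpha=m$, then $\kappa(\mathbf w)=(m-1)/2$. If $\mathbf w$ is not a jet sum, then $\kappa(\mathbf w)\ge1$. Hence $1/2$ is the only exponent in $(0,1)$.*

The inequality in Theorem 4.1 is trivial for $\kappa(\mathbf w)\ge1$. In §§4.2–4.4 we therefore assume $\kappa(\mathbf w)<1$. For the approximations (3.1) this means

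$$\varepsilon M\to0\qquad\text{as }\varepsilon\to0.\tag{4.1}$$

### 4.2 Choice of Blocks

Write $I=\sum_\alpha E_\alpha$ with nonzero idempotents $E_\alpha\in\mathcal E$ satisfying $E_\alpha E_\beta=0$ for $\alpha\ne\beta$, using as many terms as possible. This choice does not depend on $\varepsilon$. Set

$$X_\alpha:=\operatorname{range}(E_\alpha),\qquad m_\alpha:=\dim X_\alpha,\qquad\mathcal E_\alpha:=E_\alpha\mathcal EE_\alpha.$$

Then $\sum_\alpha m_\alpha=r$. We regard $\mathcal E_\alpha$ as an algebra of operators on $X_\alpha$.

By maximality, $\mathcal E_\alpha$ has no idempotents except zero and its identity. A finite-dimensional algebra with this property is local, and its noninvertible elements form a nilpotent ideal (cf. Lam [9, §§4 and 19]). We denote this ideal by $\mathcal N_\alpha$.

### 4.3 Estimate for a Single Block

The idea is that $\mathcal E_\alpha$ contains an operator which is almost of rank one, although all its eigenvalues are equal and bounded away from zero.

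**Lemma 4.5** *Assume (4.1). Then, for every $\alpha$,*

*(a) $\kappa(\mathbf w)\ge1-1/m_\alpha$;*

*(b) $\mathcal E_\alpha$ contains a nilpotent operator $N_\alpha$ of rank $m_\alpha-1$.*

**Proof.** We omit the index $\alpha$ in $E$, $X$, $m$ and $\mathcal N$. Define operators on $X$ by

$$R_i:=EP_i|_X,\qquad A_i:=E\,\pi(P_i)|_X\in\mathcal E_\alpha\qquad(1\le i\le r).$$

Lemma 3.1, together with $\sum_iP_i=I=\pi(I)$, gives

$$\operatorname{rank}(R_i)\le1,\qquad\|A_i\|\lesssim M,\qquad\|A_i-R_i\|\lesssim\varepsilon M,\qquad\sum_{i=1}^rA_i=I_X.\tag{4.2}$$

First we show that each element of $\mathcal E_\alpha$ is a scalar plus a nilpotent operator. Let $S\subset X$ be a minimal nonzero $\mathcal E_\alpha$-invariant subspace. The subspace $\mathcal NS$ is invariant. It differs from $S$ because $\mathcal N$ is nilpotent, and hence $\mathcal NS=0$. Thus $A|_S$ is zero or invertible for every $A\in\mathcal E_\alpha$. By compactness there is a constant $C$ with

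$$\|A|_S\|\le C\|Au\|\qquad\text{for all }A\in\mathcal E_\alpha\text{ and all unit vectors }u\in S.$$

If $\dim S\ge2$, each $R_i$ annihilates a unit vector of $S$. Then $\|A_i|_S\|\lesssim\varepsilon M\to0$ for all $i$, in contradiction to $\sum_iA_i=I_X$. Therefore $S$ is a line, on which each $A\in\mathcal E_\alpha$ acts by a scalar $\lambda(A)\in\mathbb K$. The operator $A-\lambda(A)I_X$ is singular, so it belongs to $\mathcal N$.

Since $\sum_i\lambda(A_i)=1$, there is an index $i$ such that $\lambda:=\lambda(A_i)$ satisfies $|\lambda|\ge1/r$.

(a) We have $\det A_i=\lambda^m$. By (4.2), the largest singular value of $A_i$ is $O(M)$, while all others are $O(\varepsilon M)$. Hence

$$r^{-m}\le|\det A_i|\lesssim M(\varepsilon M)^{m-1},$$

which means $M\gtrsim\varepsilon^{-(1-1/m)}$.

(b) The operator $N:=A_i-\lambda I_X$ is nilpotent. For $u\in\ker R_i$ we have

$$\|Nu\|\ge\big(1/r-\|A_i-R_i\|\big)\|u\|.$$

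By (4.1), the bracket is positive for small $\varepsilon$. Fix one such $\varepsilon$. Then $N$ is injective on $\ker R_i$, whose dimension is at least $m-1$. Therefore $\operatorname{rank}(N)=m-1$. ∎

### 4.4 Normal Form

**Lemma 4.6** *Under assumption (4.1), $\mathbf w$ has a representation (3.4) with the numbers $m_\alpha$ from §4.2.*

**Proof.** By Lemma 4.5b, $N_\alpha=E_\alpha N_\alpha E_\alpha\in\mathcal E$ acts on $X_\alpha$ as a single nilpotent Jordan block. We transfer this structure to the second direction. Set

$$F_\alpha:=(E_\alpha^\sharp)^{\mathsf T},\qquad N'_\alpha:=(N_\alpha^\sharp)^{\mathsf T},\qquad Y_\alpha:=\operatorname{range}(F_\alpha).$$

Since $\sharp$ is an injective unital homomorphism, we have $\mathbb K^r=\bigoplus_\alpha Y_\alpha$ with $Y_\alpha\neq0$, and $N'_\alpha=F_\alpha N'_\alpha F_\alpha$ is nilpotent of index $m_\alpha$ on $Y_\alpha$. This implies $\dim Y_\alpha\ge m_\alpha$. Both sides sum to $r$, so that equality holds and $N'_\alpha$ is a single Jordan block too.

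The tensor $\mathbf w$ is the sum of

$$\mathbf w_\alpha:=E_\alpha\mathbf w=\mathbf wE_\alpha^\sharp\in X_\alpha\otimes Y_\alpha\otimes Z,$$

and these satisfy $N_\alpha\mathbf w_\alpha=N_\alpha\mathbf w=\mathbf wN_\alpha^\sharp=\mathbf w_\alpha N_\alpha^\sharp$.

Fix $\alpha$ and write $m=m_\alpha$. Choose bases $\{a_k\}_{k=0}^{m-1}$ of $X_\alpha$ and $\{b_l\}_{l=0}^{m-1}$ of $Y_\alpha$ with $N_\alpha a_k=a_{k-1}$ and $N'_\alpha b_l=b_{l-1}$, where $a_{-1}=b_{-1}=0$. Expand $\mathbf w_\alpha=\sum_{k,l}a_k\otimes b_l\otimes c_{kl}$. The equation $N_\alpha\mathbf w_\alpha=\mathbf w_\alpha N_\alpha^\sharp$ becomes

$$c_{k+1,l}=c_{k,l+1}\quad(0\le k,l<m),\qquad\text{where }c_{m,l}=c_{k,m}=0.$$

Hence $c_{kl}$ depends only on $k+l$ and vanishes for $k+l\ge m$. Writing $c_{kl}=c_{m-1-k-l}$ for $k+l<m$, we arrive at

$$\mathbf w_\alpha=[s^{m-1}]\Big(\sum_ka_ks^k\Big)\otimes\Big(\sum_lb_ls^l\Big)\otimes\Big(\sum_hc_hs^h\Big).\qquad∎$$

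**Proof of Theorem 4.1.** Let $\kappa(\mathbf w)<1$. Lemmata 4.6 and 3.2 give $m(\mathbf w)\le\max_\alpha m_\alpha$. By Lemma 4.5a,

$$\kappa(\mathbf w)\ge1-\frac1{\max_\alpha m_\alpha}\ge1-\frac1{m(\mathbf w)}.$$

For $\mathbb K=\mathbb C$ and $m(\mathbf w)<\infty$, the opposite inequality is Lemma 2.2. ∎

### 4.5 Tensors with a Prescribed Exponent

Let $\mathbb K=\mathbb C$. Fix integers $k\ge2$ and $n\ge0$, and set $r:=2^nk$. For $\tau\in\mathbb C$ consider the algebra

$$\mathcal A_\tau:=\mathbb C[\xi_0,\dots,\xi_n]\big/\big(\xi_0^k-\tau,\ \xi_1^2-\xi_0^2,\ \dots,\ \xi_n^2-\xi_0^2\big).$$

It arises by successively adjoining roots of monic polynomials. Hence, for every $\tau$, the $r$ monomials $\xi_0^a\xi_1^{b_1}\cdots\xi_n^{b_n}$ with $0\le a<k$ and $b_j\in\{0,1\}$ form a basis $\mathcal G$. Let $\ell_\tau:\mathcal A_\tau\to\mathbb C$ be the coefficient of

$$\mu:=\xi_0^{k-1}\xi_1\cdots\xi_n$$

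with respect to this basis. We define symmetric tensors $\mathbf w_\tau\in\otimes^d\mathbb C^{\mathcal G}$ by

$$\mathbf w_\tau[g_1,\dots,g_d]:=\ell_\tau(g_1\cdots g_d)\qquad(g_j\in\mathcal G).$$

Each component is zero or a power of $\tau$. In particular, $\mathbf w:=\mathbf w_0$ has components in $\{0,1\}$, and $\|\mathbf w_\tau-\mathbf w\|=O(|\tau|)$ as $\tau\to0$.

**Proposition 4.7** *The tensor $\mathbf w$ belongs to $\mathcal M_r$, all its directions are full, and*

$$\kappa(\mathbf w)=\frac{n+k-1}k.$$

**Proof.** (a) For $g,g'\in\mathcal G$, the value $\ell_0(gg')$ is $1$ if $g'=\mu/g$ and $0$ otherwise. Thus the slice $\mathbf w[\cdot,\cdot,1,\dots,1]$ is a permutation matrix. This proves $r_1(\mathbf w)=r$, and by symmetry all directions are full.

(b) Let $\tau=t^k$ with $t>0$. The equations of $\mathcal A_\tau$ have the $r$ solutions $\omega=(t\zeta,\pm t\zeta,\dots,\pm t\zeta)$, where $\zeta^k=1$. Summing first over the signs and then over $\zeta$, one checks that

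$$\ell_\tau(g)=\frac1r\sum_\omega\frac{g(\omega)}{\mu(\omega)}$$

holds for $g\in\mathcal G$, and hence on all of $\mathcal A_\tau$. Consequently,

$$\mathbf w_\tau=\sum_\omega\frac1{r\mu(\omega)}\otimes^d\big(g(\omega)\big)_{g\in\mathcal G}\in\mathcal R_r.$$

The terms have the size $O(t^{-(n+k-1)})$, and the error is $O(t^k)$. This proves $\mathbf w\in\mathcal M_r$ and $\kappa(\mathbf w)\le(n+k-1)/k$.

(c) Let $\varphi,\psi_j\in Z^*$ select the components $[1,\dots,1]$ and $[\xi_j,1,\dots,1]$, respectively. By part (a), $\mathbf w(\varphi)$ is invertible. The matrix $L_j:=T_{\mathbf w}(\psi_j)$ is the transposed matrix of the multiplication by $\xi_j$ in $\mathcal A_0$. Hence

$$L_0^k=0,\qquad L_j^2=L_0^2,\qquad L_0^{k-1}L_1\cdots L_n\ne0.$$

For the approximations (3.1), formula (3.3) gives numbers $\beta_{ij}$ with $\sum_i\beta_{ij}P_i=L_j+O(\varepsilon)$. Eigenvalues are bounded by the norm. Therefore the first two relations imply

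$$\beta_{i0}^k=O(\varepsilon),\qquad\beta_{ij}^2-\beta_{i0}^2=O(\varepsilon).$$

Because of $k\ge2$, all $\beta_{ij}$ are $O(\varepsilon^{1/k})$. The third relation and (3.2) now yield

$$1\lesssim\Big\|\sum_i\beta_{i0}^{k-1}\beta_{i1}\cdots\beta_{in}P_i\Big\|\lesssim\varepsilon^{(n+k-1)/k}M.$$

This is the required lower bound. ∎

**Proof of Theorem 4.3.** By (2.1) and Theorem 4.1, every exponent belongs to $\Sigma$. In Proposition 4.7, the choice $n=0$ gives $1-1/k$. A rational number $p/k\ge1$, written with $k\ge2$, is obtained for $n=p-k+1$. Since these exponents are positive, the tensors do not belong to $\mathcal R_r$. ∎

### 4.6 The Real Case

Over $\mathbb R$ the quotients in (3.3) are real, so that their squares cannot cancel.

**Proof of Theorem 4.4.** In view of Theorem 4.1 and Lemma 2.2, it remains to show $\kappa(\mathbf w)\ge(m-1)/2$ for a jet sum (2.2) with $m=\max_\alpha m_\alpha\ge2$. It has the form (3.4) with $z_\alpha=\bigotimes_{j\ge3}x_\alpha^{(j)}$.

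Since $z_\alpha(0)\ne0$, there are functionals $\varphi_j\in V_j^*$ for $j\ge4$ with $\varphi_j(x_\alpha^{(j)}(0))\ne0$ for all $\alpha$. Because of $r_3(\mathbf w)=r$, the coefficients $[s^k]x_\alpha^{(3)}(s)$ with $k<m_\alpha$ are linearly independent. Using functionals of the form $\psi=\psi_3\otimes\varphi_4\otimes\dots\otimes\varphi_d$, we can therefore prescribe all $f_{\alpha,\psi}$ modulo $s^{m_\alpha}$ at will.

Choose $\varphi$ and $\psi$ with $f_{\alpha,\varphi}\equiv1$ and $f_{\alpha,\psi}\equiv s$ for all $\alpha$. By (3.5), $N:=T_{\mathbf w}(\psi)=\bigoplus_\alpha N_\alpha$ is nilpotent with $N^{m-1}\ne0$. By (3.3), there are real numbers $\beta_i$ with $\sum_i\beta_iP_i=N+O(\varepsilon)$. Taking the trace of the square, we get

$$\sum_i\beta_i^2=\operatorname{trace}(N^2)+O(\varepsilon)=O(\varepsilon).$$

Hence $|\beta_i|\lesssim\varepsilon^{1/2}$, and

$$1\lesssim\Big\|\sum_i\beta_i^{m-1}P_i\Big\|\lesssim\varepsilon^{(m-1)/2}M.\qquad∎$$

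The tensors $[s^{m-1}]\otimes^d(1,s,\dots,s^{m-1})^{\mathsf T}$ with $r=m$ show that all values $\frac12,1,\frac32,\dots$ occur over $\mathbb R$. We do not determine which other real exponents $\ge1$ occur, nor whether the real gap $(\frac12,1)$ persists with only two full directions.

## 5 The Assumption on the Tucker Ranks

### 5.1 Groups of Directions

A full direction requires $n_j\ge r$. The following variant also applies to spaces such as $\otimes^d\mathbb K^2$ with $r>2$.

**Proposition 5.1** *Let $\mathbf w\in\overline{\mathcal R_r}$. Suppose that the directions can be partitioned into three groups such that $\mathbf w$, viewed as a tensor $\hat{\mathbf w}$ of order three, has three full directions. Then the assertions of Theorems 4.1 and 4.4 hold for $\mathbf w$.*

**Proof.** Merging directions preserves elementary tensors, so that $\kappa(\mathbf w)\ge\kappa(\hat{\mathbf w})$. Let $\kappa(\mathbf w)<1$. Lemmata 4.5 and 4.6, applied to $\hat{\mathbf w}$, give a representation (3.4) with $\kappa(\mathbf w)\ge1-1/m_\alpha$ for all $\alpha$.

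Now merge only the directions within the first and within the second group. The resulting tensor belongs to $\mathcal M_r$, and Lemma 3.2 factorises each $z_\alpha$ modulo $s^{m_\alpha}$. Permuting the groups, we factorise $x_\alpha$ and $y_\alpha$ as well. Hence $m(\mathbf w)\le\max_\alpha m_\alpha$, which proves the inequality of Theorem 4.1.

A jet sum for $\mathbf w$ is also one for $\hat{\mathbf w}$. The real lower bound therefore follows from Theorem 4.4 for $\hat{\mathbf w}$. All upper bounds are given by Lemma 2.2. ∎

### 5.2 One Full Direction

**Proposition 5.2** *Let $\mathbb K\in\{\mathbb R,\mathbb C\}$, $d\ge3$ and $q\ge2$. There are $r$ and $\mathbf w\in\overline{\mathcal R_r}$ with $r_1(\mathbf w)=r$ and $0<\kappa(\mathbf w)\le1/q$.*

**Proof.** It suffices to treat $d=3$, since one-dimensional factors can be appended. Consider matrices of size $(q+1)\times2q$ consisting of two blocks $(a_{ij})$ and $(b_{ij})$, where $0\le i\le q$ and $1\le j\le q$. Let $G$ be the subspace defined by

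$$a_{01}=\dots=a_{0q}=b_{11},\qquad a_{ii}=b_{i+1,i+1}\quad(1\le i<q),\qquad a_{qq}=0.\tag{5.1}$$

Set $r:=\dim G$, and let $G_0\subset G$ be the hyperplane $b_{11}=0$.

The space $G_0$ has a basis $g_1,\dots,g_{r-1}$ of rank-one matrices. It consists of the matrix units at all positions not occurring in (5.1) and, for $1\le i<q$, of the matrices whose only nonzero entries are $a_{ii}=a_{i+1,i}=b_{i,i+1}=b_{i+1,i+1}=1$. Choose $g_r\in G$ with $b_{11}=1$. With the unit vectors $e_\nu\in\mathbb K^r$, set

$$\mathbf w:=\sum_{\nu=1}^re_\nu\otimes g_\nu.$$

Then $r_1(\mathbf w)=r$.

The matrix $u(t)$ with $a_{ij}=t^i$ and $b_{ij}=t^{i-1}$ has rank one. If its entry $a_{qq}=t^q$ is replaced by zero, it satisfies (5.1) with $b_{11}=1$. It then equals $g_r+\sum_{\nu<r}c_\nu g_\nu$ with $c_\nu=O(1/t)$ as $t\searrow0$. Hence

$$e_r\otimes u(t)+\sum_{\nu<r}(e_\nu-c_\nu e_r)\otimes g_\nu\in\mathcal R_r$$

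approximates $\mathbf w$ with error $t^q$ by terms of size $O(1/t)$. This proves $\kappa(\mathbf w)\le1/q$.

If $\mathbf w$ belonged to $\mathcal R_r$, the $r$-dimensional space $G$ would be spanned by rank-one matrices, and one of them would have $b_{11}\ne0$. By (5.1), its row 1 and all columns of its first block would be nonzero. In a rank-one matrix, a nonzero row and a nonzero column meet in a nonzero entry. Thus $b_{22}=a_{11}\ne0$, so that row 2 is nonzero. Induction leads to $a_{qq}\ne0$, in contradiction to (5.1). Therefore $\kappa(\mathbf w)>0$. ∎
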